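\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newenvironment{pf}[1]
{\par\noindent\textbf{Proof of #1:}}{\hfill\qed\par\medskip}

\begin{document}

\title{On Fixed-Order LMI Conditions for Interval Plants: A Short Proof
of Sufficiency and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Zhu, Tomizuka and Lee gave five linear matrix inequalities (LMIs)
for the robust stability and finite-frequency performance of a strictly
proper single-input single-output interval plant under a fixed-order
controller. They stated these conditions as necessary and sufficient.
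After correcting misprints in two of the performance LMIs, we prove
sufficiency by evaluating each LMI at one vector, with no auxiliary
lemma. Necessity is false: we give a robustly stabilizable third-order
plant for which the LMIs are infeasible for every controller and every
central polynomial. We replace it by a self-contained proof that each
LMI, for fixed weights, is equivalent to an explicit scalar condition.
When at least one coefficient is uncertain, we deduce that the stability
LMI is feasible for some central polynomial exactly when the controller
stabilizes a complex axis-parallel ellipsoid of plants circumscribed
about the parameter box.
\end{abstract}

\section{Introduction}
The coefficients of a plant model are often known only up to intervals,
and the controller often has to be of low order. A standard way to make
this design problem convex is to fix a Hurwitz polynomial, called the
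central polynomial, and to require the closed-loop polynomial divided by
it to be strictly positive real~\cite{henrion}. The
Kalman--Yakubovich--Popov (KYP) lemma~\cite{rantzer} turns this
requirement into an LMI, and its generalization~\cite{iwasaki} does the
same for gain bounds on a frequency band. Imposing these LMIs at every
vertex of the parameter box gives exponentially many constraints.

Ma, Zhu, Tomizuka and Lee~\cite{ma} avoid the enumeration by means of
diagonal weights; see~\cite{ma2} for later work on the same problem.
Their main result has three parts, Theorems~3, 6 and~7 of~\cite{ma}.
These assert that robust stability, a robust bound on the sensitivity
function, and a robust bound on the complementary sensitivity function
hold if and only if certain LMIs are feasible. The argument uses the KYP
lemma, the generalized KYP lemma, Petersen's lemma~\cite{petersen},
three multiparameter extensions of the latter, and Schur complements. We
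know of no other proof.

Other work suggests caution about necessity. Petersen's lemma gives only
a sufficient condition when there are several
uncertainties~\cite{khlebnikov}. A stable interval family need not admit
a common central polynomial of the same degree~\cite{xu}. The exact
convex description of robustly stabilizing controllers in~\cite{rm}
places no bound on the order.

In this paper, we first prove the ``if'' half of all three parts. Each
LMI is evaluated at a single vector that contains both the powers of $s$
and the uncertain parameters, and the specification is read off from the
resulting identity. This holds for all plant and controller orders and
all three types of frequency range. Two performance LMIs must be
corrected for misprints, without which even this half fails.

\emph{We do not prove the ``only if'' half as stated in~\cite{ma},
because it is false.} One example refutes it in all three parts, even if
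the central polynomial and the controller may be chosen freely. We prove
corrected equivalences for the same LMIs instead. They rest on one lemma
about scalar polynomials, which is proved in full, so no result
of~\cite{ma} and none of the lemmas quoted there is assumed.

The ingredients are classical. Testing an LMI on a vector of monomials
is the easy half of the KYP lemma and underlies the polynomial approach
of~\cite{henrion}. The simplification here comes from putting the
uncertainty into the same vector, in the manner of the S-procedure.
Lemma~\ref{lem} is the single-input case of the KYP lemmas
of~\cite{rantzer,iwasaki}. Its proof combines the Markov--Luk\'acs
representation~\cite{szego} with the two-variable polynomials of Willems
and Trentelman~\cite{willems}; the closest treatments are
\cite{hara,kojima}. Theorem~\ref{thm:sc}(b) is an instance of the known
link between quadratic certificates and complex
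perturbations~\cite{hinrichsen,khargonekar}.

Section~II sets up the problem. Sections~III and~IV treat stability and
performance, Section~V gives the counterexample, and Section~VI
concludes.

\textbf{Notations:} We write $M^T$ and $M^*$ for the transpose and the
conjugate transpose, and $\otimes$ for the Kronecker product. A
polynomial, real or complex, is Hurwitz if it has no zero with
$\re s\ge0$. In formulas involving $\omega$, polynomials in $s$ are
evaluated at $s=j\omega$. All references to~\cite{ma} are to its arXiv
version.

\section{Preliminaries}
\subsection{Problem statement}
Let $a^c$ be a real monic polynomial of degree $n\ge1$, and let $b^c$ be
a real polynomial of lower degree. For a row $\theta\in\mathbb C^{2n}$,
the plant is $b_\theta/a_\theta$, where
\begin{equation*}
a_\theta=a^c+\sum_{i=1}^n\theta_is^{n-i},\qquad
b_\theta=b^c+\sum_{i=1}^n\theta_{n+i}s^{n-i}.
\end{equation*}
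The row $h=[\,a_d\ \ b_d\,]$ lists the half-widths of the coefficient
intervals, so the admissible parameters form the box
\begin{equation*}
\cB=\{\theta\text{ real}:|\theta_k|\le h_k\text{ for all }k\}.
\end{equation*}
A \emph{weight} is a diagonal matrix $R>0$. It defines
\begin{equation}\label{ell}
c=hRh^T,\qquad
\cE_R=\{\theta\text{ complex}:\theta R\theta^*\le c\}\supseteq\cB .
\end{equation}

The controller is $K=y/x$, with $x,y$ real, $x$ monic of degree $m\ge0$,
and $\deg y\le m$. The closed-loop polynomial
$p_\theta=a_\theta x+b_\theta y$ is monic of degree $N=m+n$. Robust
stability means that $p_\theta$ is Hurwitz for all $\theta\in\cB$.
Robust performance means that $S=a_\theta x/p_\theta$ and
$T=b_\theta y/p_\theta$ satisfy $|S|<\rho_s$ on a frequency range
$\Omega_s$ and $|T|<\rho_t$ on a range $\Omega_t$, for all
$\theta\in\cB$.

A \emph{central polynomial} is a real monic Hurwitz polynomial $d$ of
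degree $N$. Put
\begin{equation*}
v=[\,s^{N-1}\ \cdots\ s\ \ 1\,]^T,\quad
z=\begin{bmatrix}v\\d\end{bmatrix},\quad
F=\begin{bmatrix}A&B\\I&0\end{bmatrix},
\end{equation*}
where $(A,B)$ is the controllable canonical pair of $d$. Thus
$Av+Bd=sv$, that is, $Fz=[\,s\ \ 1\,]^T\otimes v$. The vector $z$ never
vanishes, and its entries are a basis of the polynomials of degree at
most $N$. For such a polynomial $g$, let $\hat g$ be the row with
$\hat gz=g$. Then $\hat g=[\,C\ \ D\,]$, where $(A,B,C,D)$ is the
canonical realization of $g/d$. In particular, $\hat d=[\,0\ \ 1\,]$.

Let $X$ and $Y$ be the $n\times N$ Toeplitz matrices with
$(Xv)_i=s^{n-i}x$ and $(Yv)_i=s^{n-i}y$. Then
\begin{equation}\label{aff}
p_\theta=p_0+\theta Ez,\qquad
E=[\,Z\ \ 0\,],\quad Z=\begin{bmatrix}X\\Y\end{bmatrix}.
\end{equation}
We also write $\eta(\omega)=(Ez)^*R^{-1}Ez$.

\subsection{Frequency range description}
As in~\cite{iwasaki,ma}, a frequency range is given by a Hermitian
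$2\times2$ matrix $\Psi$ through
\begin{equation*}
\psi(\omega)=\begin{bmatrix}j\omega\\1\end{bmatrix}^*\Psi
\begin{bmatrix}j\omega\\1\end{bmatrix},\qquad
\Omega=\{\omega\in\mathbb R:\psi(\omega)\ge0\}.
\end{equation*}
For the low, middle and high ranges, $\psi$ is $\omega_l^2-\omega^2$,
$(\omega-\omega_l)(\omega_h-\omega)$ and $\omega^2-\omega_h^2$,
respectively, and its two zeros are taken to be distinct. The low and
high ranges include their mirror images, which makes no difference for
real plants. The whole axis corresponds to $\Psi=0$. Define
\begin{equation*}
L(P,Q)=F^T\left(\begin{bmatrix}0&P\\P&0\end{bmatrix}
+\Psi\otimes Q\right)F .
\end{equation*}
The formula for $Fz$ gives
\begin{align}
z^*L(P,0)z&=2\re(s)\,v^*Pv &&(s\in\mathbb C),\label{id1}\\
z^*L(P,Q)z&=\psi(\omega)\,v^*Qv &&(s=j\omega).\label{id2}
\end{align}

For a real polynomial $\pi$ of degree at most $2N$, we write
$\pi\succ0$ on $\Omega$ if $\pi\ge\varepsilon(1+\omega^2)^N$ on $\Omega$
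for some $\varepsilon>0$. Equivalently, $\pi>0$ on $\Omega$ and, if
$\Omega$ is unbounded, the coefficient of $\omega^{2N}$ is positive.

\subsection{Lemma used for the converses}
The sufficiency proofs do not use this subsection.

\begin{lemma}\label{lem}
Let $\Omega$ be one of the three ranges or the whole axis, and let $M$
be Hermitian of size $N+1$. There are Hermitian matrices $P$ and $Q>0$
with $L(P,Q)+M<0$ if and only if $\pi=-z^*Mz\succ0$ on $\Omega$.
\end{lemma}

\begin{pf}{Lemma~\ref{lem}}
If $L(P,Q)+M\le-\lambda I$ with $\lambda>0$, then \eqref{id2} gives
$\pi\ge\lambda z^*z\succ0$ on $\Omega$.

Conversely, choose $\varepsilon>0$ so small that
$\pi_\varepsilon=\pi-\varepsilon(z^*z+\psi v^*v)\ge0$ on $\Omega$. We
claim that
\begin{equation}\label{sos}
\pi_\varepsilon=|f_1|^2+\psi|f_2|^2
\end{equation}
for polynomials $f_1,f_2$ in $\omega$ of degrees at most $N$ and $N-1$.
On the whole axis, take $f_2=0$ and pair the conjugate zeros of
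$\pi_\varepsilon$, the real zeros having even multiplicity.

Otherwise, factor $\psi=\ell_1\ell_2$ into linearly independent real
polynomials of degree one. Then $\pi_\varepsilon=U(\ell_1,\ell_2)$ for a
real binary form $U$ of degree $2N$. Since $\ell_1/\ell_2$ takes every
real value but one, $U(t,1)\ge0$ for $t\ge0$. Hence
$U(-s^2,1)=q(s)q(-s)$ with $q$ real and $\deg q\le2N$: give $q$ the
zeros in the open left half-plane and half of each imaginary zero.
Splitting $q(s)=q_1(-s^2)+sq_2(-s^2)$ yields
$U(t,1)=q_1(t)^2+tq_2(t)^2$. So \eqref{sos} holds with
$f_1=\ell_2^Nq_1(\ell_1/\ell_2)$ and
$f_2=\ell_2^{N-1}q_2(\ell_1/\ell_2)$.

Write $f_1=u_1z$ and $f_2=u_2v$ with constant complex rows $u_1,u_2$,
and set
\begin{equation*}
Q=\varepsilon I+u_2^*u_2,\qquad
W=M+L(0,Q)+\varepsilon I+u_1^*u_1 .
\end{equation*}
By \eqref{id2} and \eqref{sos}, $z(-j\omega)^TWz(j\omega)=0$ for all
real $\omega$. The polynomial $z(\zeta)^TWz(s)$ is therefore divisible
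by $\zeta+s$, and the quotient has degree less than $N$ in each
variable. Thus, for some matrix $P$,
\begin{align*}
z(\zeta)^TWz(s)&=-(\zeta+s)\,v(\zeta)^TPv(s)\\
&=-z(\zeta)^TL(P,0)z(s).
\end{align*}
The entries of $z$ are linearly independent, so $W=-L(P,0)$. As $W$ is
Hermitian, $P$ may be replaced by $(P+P^*)/2$. Finally,
$L(P,Q)+M=-\varepsilon I-u_1^*u_1<0$.
\end{pf}

\section{Robust stability characterization via a test vector}
In the present notation, the stability LMI \cite[(38)]{ma} is
\begin{equation}\label{LMIs}
\mathcal M_s=\begin{bmatrix}
L(P,0)-\hat d^T\hat p_0-\hat p_0^T\hat d+c\,\hat d^T\hat d&E^T\\
E&-R\end{bmatrix}<0.
\end{equation}
The unknowns are a Hermitian matrix $P>0$ and a weight $R$, which is
$\mathrm{diag}\{R_{sa},R_{sb}\}$ in~\cite{ma}.

\begin{theorem}\label{thm:s}
If \eqref{LMIs} holds, then $p_\theta$ is Hurwitz for every
$\theta\in\cE_R$. In particular, the closed loop is robustly stable.
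\end{theorem}

\begin{pf}{Theorem~\ref{thm:s}}
Let $\re s\ge0$ and $\theta\in\cE_R$, and take
$\xi=\left[\begin{smallmatrix}z\\-d\,\theta^*\end{smallmatrix}\right]
\ne0$. By \eqref{aff} and \eqref{id1},
\begin{align*}
0>\xi^*\mathcal M_s\xi
={}&2\re(s)\,v^*Pv+(c-\theta R\theta^*)|d|^2\\
&-2\re(\bar d\,p_\theta).
\end{align*}
The first two terms are nonnegative. Hence $\re(\bar d\,p_\theta)>0$,
and so $p_\theta(s)\ne0$.
\end{pf}

This proves the ``if'' half of \cite[Theorem~3]{ma}. The proof does not
distinguish the real box from the complex ellipsoid around it, which
indicates the correct form of the converse.

\begin{theorem}\label{thm:sc}
Fix the controller.

(a) For a given central polynomial $d$ and weight $R$, \eqref{LMIs} has
a solution $P>0$ if and only if
\begin{equation*}
\pi_s=2\re(\bar d\,p_0)-c|d|^2-\eta\succ0\quad\text{on }\mathbb R .
\end{equation*}

(b) Let $h\ne0$. Then \eqref{LMIs} is feasible for some central
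polynomial if and only if there is a weight $R$ such that $p_\theta$ is
Hurwitz for all $\theta\in\cE_R$. In that case it is feasible for
$d=p_0$.
\end{theorem}

\begin{pf}{Theorem~\ref{thm:sc}}
(a) The Schur complement of $-R$ in $\mathcal M_s$ is $L(P,0)+M$, where
$-z^*Mz=\pi_s$. Apply Lemma~\ref{lem} with $\Psi=0$. Every Hermitian
solution $P$ is positive definite: the leading block gives
$A^TP+PA<0$, and $A$ is Hurwitz, so
\begin{equation*}
P=-\int_0^\infty e^{A^Tt}(A^TP+PA)e^{At}\,dt>0 .
\end{equation*}

(b) One direction is Theorem~\ref{thm:s}. For the other, scale $R$ so
that $c=1$, which leaves $\cE_R$ unchanged, and take $d=p_0$. Then
$\pi_s=|p_0|^2-\eta$ is monic of degree $2N$. Suppose that
$\pi_s(\omega)\le0$ for some $\omega$. Then $\eta\ge|p_0|^2>0$ there,
and the row
\begin{equation*}
\theta=-p_0\,(Ez)^*R^{-1}/\eta
\end{equation*}
satisfies $\theta R\theta^*=|p_0|^2/\eta\le1$ and
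$p_\theta(j\omega)=0$. This contradicts the hypothesis. Hence
$\pi_s\succ0$, and (a) applies.
\end{pf}

\section{Robust performance characterization via a test vector}
The four performance LMIs of~\cite{ma} share the form
\begin{equation}\label{LMIp}
\mathcal M_p=\begin{bmatrix}
L(P,Q)-\gamma\,\hat d^T\hat d&\hat g_0^T&E^T\\
\hat g_0&c-\gamma&0\\
E&0&-R\end{bmatrix}<0 .
\end{equation}
Their data are listed in Table~\ref{tab}, where
$\delta_s,\delta_t\in(0,1)$ and $\rho_s,\rho_t>0$. Each LMI has its own
Hermitian matrices $P$ and $Q>0$ and its own weight $R$. For each row of
the table, $c$, $\cE_R$ and $\eta$ are formed from the $h$ and $E$ of
that row, and we put $g_\theta=g_0+\theta Ez$.

\begin{table}[h]\centering
\caption{Data of the performance LMIs}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&In \cite{ma}&$g_0$&$E$&$h$&$\gamma$&$\Omega$\\
\midrule
S1&(54)&$d-p_0$&$[Z\ 0]$&$[a_d\ b_d]$&$\delta_s$&$\Omega_s$\\
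S2&(55)&$a^cx$&$[X\ 0]$&$a_d$&$(1-\delta_s)\rho_s$&$\Omega_s$\\
T1&(68)&$d-p_0$&$[Z\ 0]$&$[a_d\ b_d]$&$\delta_t$&$\Omega_t$\\
T2&(69)&$b^cy$&$[Y\ 0]$&$b_d$&$(1-\delta_t)\rho_t$&$\Omega_t$\\
\bottomrule
\end{tabular}
\end{table}

We have corrected two kinds of misprint. As printed in~\cite{ma}, S2 and
T2 use one weight in $c$ and an independent weight in the last diagonal
block. We identify the two; Remark~\ref{rem:mis} shows that this is
needed. Also, T2 is printed with $X$, whereas the realization
\cite[(67)]{ma} from which it is derived calls for $Y$.

\begin{theorem}\label{thm:p}
If \eqref{LMIp} holds, then $|g_\theta|<\gamma|d|$ on $\Omega$ for every
$\theta\in\cE_R$. Consequently, for all plants in the box, S1 and S2
imply $|S|<\rho_s$ on $\Omega_s$, and T1 and T2 imply $|T|<\rho_t$ on
$\Omega_t$.
\end{theorem}

\begin{pf}{Theorem~\ref{thm:p}}
Let $\omega\in\Omega$ and $\theta\in\cE_R$. Take $w=g_\theta/\gamma$ and
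$\xi=\left[\begin{smallmatrix}z\\w\\w\theta^*\end{smallmatrix}\right]
\ne0$. By \eqref{id2},
\begin{align*}
0>\xi^*\mathcal M_p\xi
={}&\psi\,v^*Qv+(c-\theta R\theta^*)|w|^2\\
&+|g_\theta|^2/\gamma-\gamma|d|^2 .
\end{align*}
The first two terms are nonnegative, so $|g_\theta|<\gamma|d|$.

In S1 we have $g_{-\theta}=d-p_\theta$, and therefore
$|p_\theta|>(1-\delta_s)|d|$. For $\theta\in\cB$, S2 then gives
\begin{equation*}
|a_\theta x|<(1-\delta_s)\rho_s|d|<\rho_s|p_\theta|.
\end{equation*}
In the same way, T1 and T2 give
$|b_\theta y|<(1-\delta_t)\rho_t|d|<\rho_t|p_\theta|$.
\end{pf}

This proves the ``if'' halves of \cite[Theorems~6 and~7]{ma}, as
corrected above. The closing triangle inequality is the one used
in~\cite{ma}. The exact content of each performance LMI is as follows.

\begin{theorem}\label{thm:pc}
For a given controller, central polynomial and weight, \eqref{LMIp} has
a Hermitian solution $P,Q$ with $Q>0$ if and only if $c<\gamma$ and
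\begin{equation*}
\pi_p=\gamma|d|^2-\frac{|g_0|^2}{\gamma-c}-\eta\succ0
\quad\text{on }\Omega .
\end{equation*}
\end{theorem}

\begin{pf}{Theorem~\ref{thm:pc}}
The block $\mathrm{diag}\{c-\gamma,-R\}$ is negative definite exactly
when $c<\gamma$. Its Schur complement is then $L(P,Q)+M$, where
$-z^*Mz=\pi_p$. Apply Lemma~\ref{lem}.
\end{pf}

\begin{remark}\label{rem:mis}
With two independent weights, the last proof is unchanged, but $c$ and
$\eta$ can both be made arbitrarily small. Then S2 and T2 test only the
nominal plant. Consider the plant $1/(s+\tau)$ with $|\tau|\le1/4$, and
take $K=1$, $d=s+1$, $\delta_s=1/2$, $\rho_s=1/10$ and
$|\omega|\le1/100$. S1 is feasible with $R=5I$, because $g_0=0$,
$c=5/16$ and $\eta=2/5$. The printed S2 is feasible because
$|g_0|=|\omega|<|d|/20$. Yet $S(0)=1/5>\rho_s$ at $\tau=1/4$. The plant
$\tau/(s+1)$, with the same numbers, refutes the printed condition for
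$T$.
\end{remark}

\section{Illustrative counterexample}
Consider the following third-order plant with one uncertain coefficient:
\begin{equation}\label{ex}
\frac{b(s)}{a_\tau(s)}=\frac{s^2+1}{s^3+2s^2+2s+2+\tau},
\qquad\tau\in[-1,1].
\end{equation}

\begin{theorem}\label{thm:ex}
For the plant \eqref{ex}, the following hold.

(a) The controller $K=1$ is robustly stabilizing, and it achieves
$|S|<3$ and $|T|<1/2$ robustly on a band around $\omega=1$. With
$d=s^3+3s^2+3s+3$ and $\delta_s=\delta_t=3/4$, every admissible plant
also satisfies the intermediate conditions of~\cite{ma}:
$\re(p_\tau/d)>0$ on the imaginary axis, and the four bounds
$|g_\theta|<\gamma|d|$ of Table~\ref{tab} on that band.

(b) For every controller of any order and every central polynomial,
\eqref{LMIs} is infeasible. So are S1 and T1, for all
$\delta_s,\delta_t\in(0,1)$ and all ranges containing $\omega=1$.

Hence the ``only if'' halves of \cite[Theorems~3, 6 and~7]{ma} are
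false.
\end{theorem}

\begin{pf}{Theorem~\ref{thm:ex}}
(a) By the Routh test, $d$ is Hurwitz, and so is
$p_\tau=s^3+3s^2+2s+3+\tau$, since $0<3+\tau<6$. With $t=\omega^2$,
\begin{equation*}
\re(\bar d\,p_\tau)=t(t-1)^2+\big[6t^2-(13+3\tau)t+9+3\tau\big].
\end{equation*}
The bracket has discriminant $-32$ at $\tau=1$ and $-44$ at $\tau=-1$.
It is affine in $\tau$, so it is positive for all $|\tau|\le1$.

At $s=j$ we have $d=2j$, $b=0$ and $a_\tau=p_\tau=\tau+j$. Thus
$b/d=0$, and both $|1-p_\tau/d|$ and $|a_\tau/d|$ are at most
$1/\sqrt2<3/4$. These give the four bounds at $\omega=1$, for $\rho_s=3$
and $\rho_t=1/2$. By continuity and compactness, they persist on a band
around $\omega=1$, uniformly in $\tau$. The bounds on $S$ and $T$ follow
by the triangle inequality.

(b) The complex value $\tau=-j$, with all other parameters zero, lies in
$\cE_R$ for every weight $R$. At this value $a_\tau(j)=b(j)=0$, so
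$p_\tau(j)=0$ whatever the controller. By Theorem~\ref{thm:s},
\eqref{LMIs} is infeasible. Also $|d-p_\tau|=|d|$ at $\omega=1$, so S1
and T1 are infeasible by Theorem~\ref{thm:p}.
\end{pf}

\begin{remark}
The example does not depend on degenerate data. If all the intervals are
widened slightly about their centers, (a) persists by continuity and the
proof of (b) is unchanged. For a controller of order $m$ in (a),
multiply $x$, $y$ and $d$ by $(s+1)^m$.
\end{remark}

\begin{remark}
Three steps that are treated as equivalences in~\cite{ma} hold in one
direction only. First, stability of $p_\theta$ does not imply positive
realness of $p_\theta/d$. Second, the KYP lemma provides a matrix $P$
for each $\theta$, whereas the argument needs one $P$ for all $\theta$.
This is the step that fails for \eqref{ex}.

Third, in the induction for \cite[Theorem~1]{ma}, each multiplier
depends on the parameters not yet eliminated, and that theorem is also
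false. In its notation, take $Q=-\mathrm{diag}\{1,1,9/2\}$ and
$H=[\,1\ 1\ 1\,]$, and let the rows of $E$ be three unit vectors in the
plane with sum zero. At each vertex, $\|H\Delta E\|^2$ is $0$ or $4$. By
convexity it stays below $9/2$, so the uncertain inequality
\cite[(16)]{ma} holds for all $\Delta$. The weighted inequality
\cite[(17)]{ma} would give $\tr R<9/2$ and
$\tr R^{-1}=\tr(E^TR^{-1}E)<2$. This contradicts the Cauchy--Schwarz
bound $\tr R\,\tr R^{-1}\ge9$.
\end{remark}

\section{Conclusion}
Once the misprints are corrected, the sufficiency of the five LMIs
of~\cite{ma} follows from two identities, one for stability and one for
performance. A controller obtained from the corrected LMIs therefore has
the stated guarantees. Infeasibility, however, does not show that the
specifications cannot be met. Each LMI is equivalent to a scalar
condition on its weight. For an uncertain plant and a free central
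polynomial, the stability LMI is exact for stability on some complex
ellipsoid circumscribed about the parameter box, and this is strictly
stronger than stability on the box.

\end{document}
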